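# Rel-MDS: Near-Optimal Non-Euclidean Dimension Reduction with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Euclidean multidimensional scaling represents dissimilarities by a symmetric bilinear form of signature $(p,q)$. We study how many dimensions it needs when every dissimilarity must be preserved with relative error.

We first prove a Johnson–Lindenstrauss lemma for indefinite forms. Any $n$ points in $\mathbb R^{p,q}$ whose dissimilarities obey a relaxed triangle inequality can be mapped to $(\min\{p,q\}+1)\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ dimensions with distortion $1+\varepsilon$. We then give a polynomial-time algorithm, Rel-MDS, that attains any prescribed constant distortion up to a factor $1+\varepsilon$, in a dimension within a polylogarithmic factor of the optimum for its input.

Finally, for every integer $t\ge1$ and every distortion strictly between $2t-1$ and $2t+1$, we show that the worst $n$-point metric needs dimension $n^{1/t}$, up to polylogarithmic factors. The lower bound does not assume the Erdős girth conjecture, and it applies to $p$ and to $q$ separately.

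## 1 Introduction

Shortest-path lengths, edit costs and perceptual scores are routinely turned into vectors, although they are seldom Euclidean and sometimes not even metric. Neuc-MDS, introduced by Deng, Gao, Lu, Luo, Sun and Xin [9], handles such data by replacing the inner product with an indefinite symmetric bilinear form. Every symmetric dissimilarity on $n$ points can be reproduced exactly in this way with $n-1$ coordinates. The basic question is how many of these coordinates are really needed.

Neuc-MDS is analyzed through STRESS, the sum of squared errors. A small STRESS gives little control over the small dissimilarities, which can even come out with the wrong sign. The multiplicative error is evaluated in [9] only by experiment. Here we ask for a multiplicative guarantee on every pair.

**Background on Relative Error.** Three results govern the Euclidean case. The Johnson–Lindenstrauss (JL) lemma [15] compresses any configuration to $O(\varepsilon^{-2}\log n)$ dimensions. A semidefinite program finds the least distortion of a given metric [18]. Bourgain's theorem [7] bounds this distortion by $O(\log n)$, which is optimal [18].

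These results do not carry over directly to indefinite forms. A dissimilarity is now the difference of two squared lengths, and both can be far larger than their difference. A random projection that preserves each of them within $1\pm\varepsilon$ can therefore destroy it.

**Our Contributions.** We prove a counterpart of each of the three results. For squared metrics they read as follows. The first two also cover non-metric inputs that satisfy a relaxed triangle inequality.

- **A JL lemma for indefinite forms.** A configuration of signature $(p,q)$ can be compressed to $O((\min\{p,q\}+1)\,\varepsilon^{-4}\log^9 n)$ dimensions with distortion $1+\varepsilon$ (Theorem 4). The bound does not depend on the larger of $p$ and $q$, on the amount of cancellation, or on the aspect ratio.

- **Near-optimal dimension on every input.** Suppose that some bilinear form in dimension $k$ achieves distortion $\alpha$. Given only the dissimilarities, Rel-MDS finds distortion $(1+\varepsilon)\alpha$ in dimension $O(k\,\alpha^4\varepsilon^{-4}\log^9 n)$, in polynomial time (also Theorem 4).

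- **The worst-case trade-off.** Let $k(n,\alpha)$ be the least dimension that suffices for distortion $\alpha$ on all $n$-point metrics. For every integer $t\ge1$ and every $\alpha\in(2t-1,2t+1)$,
$$c_\alpha\, n^{1/t}\ \le\ k(n,\alpha)\ \le\ C_\alpha\, n^{1/t}\log^9 n .$$
Moreover, $\Omega_\alpha(n^{1/t})$ negative directions are needed even if the number of positive directions is unlimited (Theorem 6).

As an application, planar, minor-free and doubling metrics have representations of distortion $1+\varepsilon$ in polylogarithmic dimension (Corollary 9).

## 2 Related Work

**Scaling with Indefinite Forms.** The use of pseudo-Euclidean spaces for dissimilarity data goes back to Goldfarb [14]. Sonthalia et al. [25] analyzed the error caused by discarding negative eigenvalues, and Neuc-MDS [9] selects eigenvalues of both signs. Deng et al. [10] project the positive and negative coordinates separately. Their relative error is multiplied by the ratio of the Euclidean squared length to the indefinite one, which can be unbounded.

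The closest work is by Muravya, Bespalov and Vozianova [22], who pose the worst-case question for metrics in $\mathbb R^{p,q}$ and study its dimension thresholds. They also point out that relative error does not help for unrestricted configurations. We have seen only part of their paper. We therefore claim no priority for any case of Theorem 6 that it contains, in particular for the threshold at distortion 3.

**Distortion Versus Dimension.** The pairing of distortion $2t-1$ with size $n^{1/t}$ is familiar from Matoušek's embedding into $\ell_\infty$ [20] and from distance oracles [26]; see [23] for a survey. An $\ell_\infty$ embedding does not supply a bilinear form, because a maximum of squares is not quadratic.

The classical lower bounds count subgraphs of dense graphs of high girth. They match the upper bounds for $t=1,2,3,5$, and otherwise rely on the girth conjecture. We instead use sums of points on the moment curve, in the tradition of Bose and Chowla [6] and Wenger [29], together with a spectral argument in the spirit of Forster [12]. Bodwin and Lopez [5] recently used Wenger graphs to remove the girth conjecture from a lower bound for fault-tolerant spanners.

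**Factorization Norms and Ultrametrics.** Lee and Shraibman [16] combined the factorization norm $\gamma_2$ with random projection to estimate the approximate rank of sign matrices. We follow their plan, with two changes. We replace the bound of $\gamma_2$ by the square root of the rank [19] with a bound in terms of the signature. We also handle entries of arbitrarily different magnitudes, using the Ramsey theorem of Mendel and Naor [21] and an ultrametric version of semi-separated pair decompositions [27]. Our worst-case upper bound uses Awerbuch's ball growing [2].

## 3 Relative-Error Representations by Bilinear Forms

Let $X$ be a set of $n\ge4$ points. A *dissimilarity matrix* is a symmetric matrix $D\in\mathbb R^{X\times X}$ that is hollow, meaning that its diagonal is zero. We assume that the off-diagonal entries of the input are nonzero, but they may be negative. The space $\mathbb R^{p,q}$ is $\mathbb R^{p+q}$ with the form
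$$\Phi(u,v)=\sum_{i\le p}u_iv_i-\sum_{i>p}u_iv_i .$$

**Definition 1.** A *representation* of signature $(p,q)$ is a map $x\mapsto z_x\in\mathbb R^{p,q}$. Its dissimilarity matrix is $\hat D_{xy}=\Phi(z_x-z_y,z_x-z_y)$, its *dimension* is $p+q$, and its *index* is $\mu=\min\{p,q\}$. It has *distortion* $\alpha$ for $D$ if
$$1\le \hat D_{xy}/D_{xy}\le\alpha^2\qquad\text{for all }x\ne y .$$
The matrix $D$ has *order* $\beta\ge1$ if $|D_{xy}|\le2^\beta\max\{|D_{xz}|,|D_{zy}|\}$ for all $x,y,z$.

As usual in MDS, a metric $d$ is given by the matrix $D_{xy}=d(x,y)^2$, which has order 2. Distortion then has its usual meaning.

Logarithms are to base 2, and $\odot$ is the entrywise product. We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{\max}$ for the largest absolute entry.

### 3.1 Relative Error in the Lens of Factorization Norms

For a matrix $N$, let $\gamma_2(N)$ be the minimum of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over all factorizations $N_{xy}=\langle a_x,b_y\rangle$ in Euclidean space. This norm can be minimized by semidefinite programming. Projecting the vectors $a_x,b_y$ at random gives a low-rank approximation of $N$ with small additive error.

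To obtain relative error, we first divide $D$ by a rough approximation that is easy to compress. Ultrametrics serve this purpose. An *ultrametric* is a metric $U$ with $U_{xy}\le\max\{U_{xz},U_{zy}\}$ for all $x,y,z$. Every ultrametric is a matrix of squared Euclidean distances. The next lemma follows from [13, 21]; the derivation is in Appendix A.

**Lemma 2.** Let $D$ have order $\beta$, and put $\Lambda=(3072\log n)^\beta$. In randomized polynomial time one can find a partition $X=X_1\cup\dots\cup X_m$ with $m\le1+\log n$, and ultrametrics $U^1,\dots,U^m$ on $X$, such that
$$|D_{xy}|\le U^i_{xy}\quad(x,y\in X),\qquad U^i_{xy}\le\Lambda|D_{xy}|\quad(x\in X_i,\ y\in X).$$

### 3.2 The Algorithm

> **Algorithm 1: Rel-MDS**
>
> **Input:** a dissimilarity matrix $D$ of order $\beta$, a distortion $\alpha\ge1$, and $\varepsilon\in(0,1]$.
>
> **Output:** a signature $(p,q)$ and points in $\mathbb R^{p,q}$.
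>
> 1. Put $\eta=\varepsilon/3$. Compute the sets $X_i$ and ultrametrics $U^i$ of Lemma 2.
> 2. For each $i$, find $N^i\in\mathbb R^{X_i\times X}$ minimizing $\gamma_2(N^i)$ subject to
> $$1\le N^i_{xy}U^i_{xy}/D_{xy}\le\alpha^2\qquad(x\in X_i,\ y\ne x).\tag{1}$$
> 3. By random projection, find a low-rank $\tilde N^i$ with $\|\tilde N^i-N^i\|_{\max}\le\eta/\Lambda$.
> 4. By the Euclidean JL lemma, find a low-rank $Z^i$ with $(1-\eta)U^i\le Z^i\le(1+\eta)U^i$ entrywise.
> 5. Set $M_{xy}=\tilde N^i_{xy}Z^i_{xy}$ for $x\in X_i$, and set $\hat D=(M+M^T)/(2(1-\eta)^2)$.
> 6. Diagonalize $-\hat D/2$ to obtain the signature and the coordinates.

Let $\gamma^*=\max_i\gamma_2(N^i)$. This number controls the dimension of the output.

## 4 Theoretical Results for Rel-MDS

We first bound the output dimension in terms of $\gamma^*$. We then bound $\gamma^*$ in two ways: by the index of the best representation, and by the number of points.

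### 4.1 Error Analysis

**Theorem 3.** For fixed $\beta$, Rel-MDS runs in time polynomial in the input length and $1/\varepsilon$. With probability at least $1-1/n$, its output has distortion $(1+\varepsilon)\alpha$ and dimension
$$O\big(\varepsilon^{-4}\Lambda^2(\gamma^*)^2\log^3 n\big).$$

The proof is in Appendix A.

### 4.2 Near-Optimal Dimension on Every Input

**Theorem 4.** Let $D$ have order $\beta$, and suppose that $D$ has a representation of distortion $\alpha$ and index $\mu$. With probability at least $1-1/n$, Rel-MDS returns a representation of distortion $(1+\varepsilon)\alpha$ and dimension
$$O_\beta\big((\mu+1)\,\alpha^4\varepsilon^{-4}\log^{2\beta+5}n\big).$$

The case $\alpha=1$ is the JL lemma for indefinite forms. A representation of dimension $k$ has $\mu+1\le k$, so the theorem also compares the output with the best possible dimension. The algorithm needs to know neither that representation nor $\mu$.

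The theorem rests on the following estimate, proved in Appendix B. Quotients of hollow matrices are taken entrywise, with zero diagonal.

**Proposition 5.** Let $\hat D$ be the dissimilarity matrix of a representation of index $\mu$. Let $U$ be an ultrametric with $|\hat D_{xy}|\le U_{xy}$ for all $x,y$. Then
$$\gamma_2(\hat D/U)\le8\sqrt{\mu+1}\,\log n .$$

The idea is that a hollow matrix has trace zero, so its eigenvalues of either sign carry half of its nuclear norm. Rescaling rows and columns symmetrically keeps the matrix hollow and keeps the number of eigenvalues of each sign. Division by $U$ can be assembled from $O(\log n)$ layers of such rescalings.

**Remarks.** The linear dependence on $\mu$ is optimal, by Theorem 6(ii) with $t=1$. Some dependence on $n$ is necessary, since the equilateral metric has index 0 but needs $\Omega(\log n)$ dimensions for small $\varepsilon$ [1].

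Some loss in dimension is also needed for efficiency. For $k=1$ the problem is to embed a metric in the line, and the best distortion there is NP-hard to approximate within any constant [3].

Finally, the hypothesis on the order cannot be dropped. Appendix B gives a positive $D$ of index 1 that needs $\Omega(n)$ dimensions.

### 4.3 Analysis on Worst-Case Metrics

**Theorem 6.** Let $t\ge1$ be an integer and let $\varepsilon\in(0,1)$.

1. Every $n$-point metric has a representation of distortion $(1+\varepsilon)(2t-1)$ and dimension $O(t^4\varepsilon^{-4}n^{1/t}\log^9 n)$. It can be computed in randomized polynomial time.
2. There is an explicit $n$-point metric for which every representation of distortion $(1-\varepsilon)(2t+1)$ satisfies
$$\min\{p,q\}+1\ \ge\ c\,\varepsilon^2t^{-6}\,n^{1/t},$$
where $c>0$ is an absolute constant.

We refer to these as parts (i) and (ii). They show that the exponent of $n$ is a step function of the distortion. It equals $1$ on $[1,3)$, $1/2$ on $(3,5)$, $1/3$ on $(5,7)$, and so on.

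For part (i) we reduce the problem to a single scale. An *$\alpha$-threshold matrix at radius $r$* is a symmetric matrix $K\in[0,1]^{X\times X}$ with $K_{xy}=1$ whenever $d(x,y)\le r$, and $K_{xy}=0$ whenever $d(x,y)>\alpha r$.

**Proposition 7.** Let $\alpha>1$ and $\theta=\alpha/(\alpha-1)$. Suppose that at every radius $r>0$ the metric $d$ has an $\alpha$-threshold matrix with $\gamma_2$ norm at most $\Gamma$. Then Rel-MDS, run on $D=d^2$ with parameter $\alpha$, has $\gamma^*=O(\alpha^2\theta^2\Gamma\log n)$.

**Lemma 8.** At every radius, every $n$-point metric has a $(2t-1)$-threshold matrix with $\gamma_2$ norm at most $4n^{1/(2t)}$.

For part (ii) we use a bipartite graph on two copies of $\mathbb F_s^t$. Two vertices are adjacent when they differ by $(a,a^2,\dots,a^t)$ for a quadratic residue $a$. Vertices that differ by such a vector for a non-residue turn out to be at distance at least $2t+1$. Weil's bound shows that a form of small index cannot tell these two kinds of pairs apart. The graph may have many short cycles, which is why no girth assumption is needed.

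Part (i) is proved in Appendix C and part (ii) in Appendix D.

## 5 Beyond Worst-Case Metrics

Proposition 7 gives much smaller dimensions for structured data.

**Corollary 9.** Fix $h$ and $\varepsilon>0$. Let $d$ be an $n$-point metric that has doubling dimension at most $h$, or is the shortest-path metric of a weighted graph with no $K_h$ minor. Then Rel-MDS finds a representation of $d$ with distortion $1+\varepsilon$ and dimension $O_{h,\varepsilon}(\log^9 n)$.

The proof is in Appendix C. By contrast, some planar metrics need distortion $\Omega(\sqrt{\log n})$ in Euclidean space of any dimension [24]. Polylogarithmically many negative directions remove this obstruction.

## 6 Discussion and Conclusion

Up to polylogarithmic factors and a factor $1+\varepsilon$ in distortion, the dimension that a metric needs equals the least index of its representations, and a semidefinite program estimates it. In this sense the negative eigenvalues retained by Neuc-MDS account for nearly all of the cost of dimension reduction.

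Several questions remain. At distortion exactly $2t+1$, our bounds place the exponent only between $1/(t+1)$ and $1/t$. We have not optimized the powers of $\log n$ and $1/\varepsilon$, and we do not know whether $O((\mu+1)\varepsilon^{-2}\log n)$ dimensions suffice in the JL lemma. Our results are asymptotic, and we report no experiments. A practical method would need smaller constants and a fast substitute for the semidefinite program.

## Appendix A: Proofs for the Error Analysis

We use the following standard properties of the norm $\gamma_2$ [16, 17, 19].

- **(G1)** It does not increase when we pass to a submatrix, add zero rows or columns, or multiply rows or columns by numbers in $[-1,1]$. Also, $\gamma_2(N)\ge\|N\|_{\max}$.
- **(G2)** If $N$ is supported on blocks with pairwise disjoint row sets and pairwise disjoint column sets, then $\gamma_2(N)$ is the largest norm of a block.
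- **(G3)** $\gamma_2(N\odot N')\le\gamma_2(N)\gamma_2(N')$.
- **(G4)** $\gamma_2(N)=\max\|\mathrm{Diag}(u)\,N\,\mathrm{Diag}(v)\|_*$, over unit vectors $u,v$.
- **(G5)** Suppose $N$ has at most $n$ rows and columns, and $0<\delta\le\gamma_2(N)$. A Gaussian projection of an optimal factorization gives a matrix $\tilde N$ of rank $O(\gamma_2(N)^2\delta^{-2}\log n)$ with $\|\tilde N-N\|_{\max}\le\delta$, with probability at least $1-n^{-3}$.

An ultrametric $U$ on $X$ can be described by a rooted binary tree with leaf set $X$. Each node has a label. Labels are zero at the leaves and nondecreasing toward the root, and $U_{xy}$ is the label of the lowest common ancestor of $x$ and $y$.

Assign mutually orthogonal vectors to the edges, each with squared length equal to half the difference of the labels at its ends. Map each leaf to the sum of the vectors on its path to the root. This realizes $U$ as a matrix of squared Euclidean distances.

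**Lemma 10.** (a) A hollow symmetric matrix $\hat D$ of rank $k$ is the dissimilarity matrix of a representation of dimension $k$.

(b) The dissimilarity matrix of a representation of signature $(p,q)$ has at most $q+1$ positive eigenvalues and at most $p+1$ negative eigenvalues.

*Proof.* (a) Diagonalization gives points $z_x\in\mathbb R^{p,q}$ with $p+q=k$ and $\Phi(z_x,z_y)=-\hat D_{xy}/2$. Since $\Phi(z_x,z_x)=0$, we have $\Phi(z_x-z_y,z_x-z_y)=\hat D_{xy}$.

(b) If $\sum_xv_x=0$ and $w=\sum_xv_xz_x$, then $v^T\hat Dv=-2\Phi(w,w)$. This is nonpositive when the last $q$ coordinates of $w$ vanish. So $\hat D$ is negative semidefinite on a subspace of codimension at most $q+1$. The other bound is symmetric. ∎

**Proof of Lemma 2.** We use two published results.

- Frink [13]: Let $\rho$ be symmetric, hollow and positive off the diagonal, with $\rho_{xy}\le2\max\{\rho_{xz},\rho_{zy}\}$. Then its shortest-path metric $d$ satisfies $\rho/4\le d\le\rho$.
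- Mendel and Naor [21]: For $\delta\in(0,1)$, every metric $d$ on $n'$ points has a subset of size at least $(n')^{1-\delta}$ that carries an ultrametric $u$ with $d\le u\le(128/\delta)d$. The construction takes randomized polynomial time.

Apply the first result to $\rho=|D|^{1/\beta}$ to obtain $d$. Apply the second repeatedly to the points not yet chosen, with $\delta=1/\log n$. Each round takes at least half of the remaining points. We obtain $m\le1+\log n$ sets $X_i$, carrying ultrametrics $u_i$ with $d\le u_i\le Ad$, where $A=128\log n$.

We extend $u_i$ to $X$, as in [21]. Let $\pi(x)$ be a point of $X_i$ nearest to $x$. For $x\ne y$ put
$$u_i'(x,y)=3\max\{d(x,X_i),\ d(y,X_i),\ u_i(\pi x,\pi y)\}.$$
This is an ultrametric, and $u_i'\ge d$ by the triangle inequality. If $x\in X_i$, then $d(y,X_i)\le d(x,y)$ and $d(x,\pi y)\le2d(x,y)$. Hence $u_i'(x,y)\le6A\,d(x,y)$.

A positive power of an ultrametric is an ultrametric. So $U^i=(4u_i')^\beta$ has the required properties, with $\Lambda=(24A)^\beta$. ∎

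**Proof of Theorem 3.** Let $x\in X_i$ and $y\ne x$. By (1) and Lemma 2, $|N^i_{xy}|\ge|D_{xy}|/U^i_{xy}\ge1/\Lambda$. Therefore $\tilde N^i_{xy}/N^i_{xy}$ lies in $[1-\eta,1+\eta]$, as does $Z^i_{xy}/U^i_{xy}$. It follows that
$$(1-\eta)^2\le M_{xy}/D_{xy}\le(1+\eta)^2\alpha^2 .$$
These bounds survive averaging with $M^T$. The matrix $\hat D$ is symmetric, and it is hollow because each $Z^i$ is. Its distortion is at most $\alpha(1+\eta)/(1-\eta)\le(1+\varepsilon)\alpha$.

By (G5), $\tilde N^i$ has rank $O(\varepsilon^{-2}\Lambda^2(\gamma^*)^2\log n)$. The matrix $Z^i$ consists of squared distances in dimension $O(\varepsilon^{-2}\log n)$, so its rank is $O(\varepsilon^{-2}\log n)$. Rank is submultiplicative under $\odot$. Summing over the $m$ sets and applying Lemma 10(a) gives the stated dimension. A union bound over the $2m$ projections gives the stated probability.

For the running time, note that $\gamma_2(N)\le g$ holds exactly when $N$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most $g$. So Step 2 is a semidefinite program. It is feasible, with $N^i=D/U^i$, and its value lies in $[1/\Lambda,n]$. A solution within a factor 2 of optimal suffices. Numerical errors of order $\eta/\Lambda$ are absorbed by decreasing $\eta$ by a constant factor. Any projection whose target dimension exceeds $n$ can be skipped. ∎

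## Appendix B: Proofs of Near-Optimality

**Lemma 11.** Let $H$ be hollow and symmetric. Suppose it has at most $\ell$ positive eigenvalues, or at most $\ell$ negative eigenvalues. Then $\gamma_2(H)\le4\sqrt\ell\,\|H\|_{\max}$.

*Proof.* Replacing $H$ by $-H$ if necessary, assume the first case. Given unit vectors $u,v$, define the unit vector $w$ by $w_x=\sqrt{(u_x^2+v_x^2)/2}$. Put $H_w=\mathrm{Diag}(w)H\,\mathrm{Diag}(w)$. Since $|u_x|,|v_x|\le\sqrt2\,w_x$, we have
$$\|\mathrm{Diag}(u)H\,\mathrm{Diag}(v)\|_*\le2\|H_w\|_* .$$
The matrix $H_w$ has trace zero and at most $\ell$ positive eigenvalues. Its nuclear norm is twice the sum of those eigenvalues, so
$$\|H_w\|_*\le2\sqrt\ell\,\|H_w\|_F\le2\sqrt\ell\,\|H\|_{\max}.$$
Now apply (G4). ∎

Fix an ultrametric $U$. A *split* is a pair $(A,B)$ of disjoint nonempty subsets of $X$ such that each $x\in A$ has a number $\rho_x$ with
$$U_{xy}=\rho_x\quad\text{and}\quad U_{yy'}\le\rho_x\qquad\text{for all }y,y'\in B .$$

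**Lemma 12.** There is a family of splits whose blocks $A\times B$ and $B\times A$ partition the off-diagonal positions, and such that every hollow symmetric matrix $N$ satisfies
$$\gamma_2(N)\le2\log n\cdot\max_{(A,B)}\gamma_2(N|_{A\times B}).$$

*Proof.* Given $S\subseteq X$ with $|S|\ge2$, take a binary tree for the restriction of $U$ to $S$. Descend from the root, always to a child with at least half of the current leaves. Stop at the first node with at most $2|S|/3$ leaves. Let $B$ be its set of leaves, and let $A=S\setminus B$. Then $(A,B)$ is a split, and both parts have size at most $2|S|/3$.

Start with $S=X$ and recurse on both parts. There are at most $\log_{3/2}n\le2\log n$ levels, and each pair of points is separated exactly once. Within one level the blocks have disjoint row sets and disjoint column sets. Apply (G2) to each level and sum over the levels. ∎

**Proof of Proposition 5.** Take a split $(A,B)$ and put $\tau=\min_{x\in A}\rho_x>0$. Define
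$$\sigma_x=\sqrt\tau/\rho_x\quad(x\in A),\qquad \sigma_y=1/\sqrt\tau\quad(y\in B).$$
Let $H_{ab}=\sigma_a\sigma_b\hat D_{ab}$ for $a,b\in A\cup B$. We check that $\|H\|_{\max}\le1$.

- For $x,x'\in A$ we have $U_{xx'}\le\max\{\rho_x,\rho_{x'}\}$, so $|H_{xx'}|\le\tau/\min\{\rho_x,\rho_{x'}\}\le1$.
- For $y,y'\in B$ we have $U_{yy'}\le\tau$, so $|H_{yy'}|\le1$.
- For $x\in A$ and $y\in B$ we have $H_{xy}=\hat D_{xy}/U_{xy}\in[-1,1]$.

The matrix $H$ is hollow, and it is congruent to the dissimilarity matrix of the points of $A\cup B$. By Lemma 10(b) and Sylvester's law of inertia, Lemma 11 applies with $\ell=\mu+1$. The block $(\hat D/U)|_{A\times B}$ is a submatrix of $H$, so its norm is at most $4\sqrt{\mu+1}$. Lemma 12 completes the proof. ∎

**Proof of Theorem 4.** Let $\hat D$ be the matrix of the assumed representation. Then $|\hat D|\le\alpha^2|D|\le\alpha^2U^i$ entrywise. The rows of $\hat D/U^i$ indexed by $X_i$ satisfy (1). Proposition 5, applied with the ultrametric $\alpha^2U^i$, gives
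$$\gamma^*\le8\alpha^2\sqrt{\mu+1}\,\log n .$$
Substitute this into Theorem 3. ∎

**The hypothesis on the order is needed.** Let $H$ be an $m\times m$ Hadamard matrix, let $J$ be the all-ones matrix, and put $n=2m$. For small $\delta>0$ there are two orthonormal systems $u_1,\dots,u_m$ and $v_1,\dots,v_m$ in $\mathbb R^n$ with
$$\langle u_i,v_j\rangle=-\delta(2+H_{ij})/2,$$
because the required Gram matrix is close to the identity.

Consider the points $(u_i,1/\sqrt2)$ and $(v_j,-1/\sqrt2)$ in $\mathbb R^{n,1}$. Their dissimilarities are $2$ within each group and $\delta(2+H_{ij})>0$ between the groups.

Suppose that a representation of dimension $k$ has distortion $\sqrt{7/6}$. Let $E$ be its block of dissimilarities between the groups, and put $H'=E/\delta-2J$. Then $\|H'-H\|_{\max}\le1/2$ and $\operatorname{rank}H'\le k+3$. Hence
$$m^2/2\le\langle H,H'\rangle\le\sqrt m\,\|H'\|_*\le\sqrt m\cdot\sqrt{k+3}\cdot\tfrac32m .$$
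This gives $k\ge n/18-3$.

## Appendix C: Proofs of the Upper Bounds for Metrics

**Proof of Proposition 7.** The conditions defining a threshold matrix change at only finitely many radii. So we may choose threshold matrices $K^r$ that are piecewise constant in $r$. Put
$$M^0_{xy}=\alpha^2\int_0^\infty2r\,(1-K^r_{xy})\,dr .$$
The factor $1-K^r_{xy}$ lies in $[0,1]$. It equals 1 for $r<d(x,y)/\alpha$ and equals 0 for $r\ge d(x,y)$. Thus $d^2\le M^0\le\alpha^2d^2$.

Fix one of the ultrametrics $U=U^i$, and recall that $U\ge d^2$. We define a hollow symmetric matrix $M$ with $d^2\le M\le\alpha^2d^2$, one split of Lemma 12 at a time.

For a split $(A,B)$, let $\Delta$ be the $d$-diameter of $B$, and let $R_x=\max_{y\in B}d(x,y)$ for $x\in A$. Both $\Delta^2$ and $R_x^2$ are at most $\rho_x$. Call $x$ *far* if $R_x\ge\theta\Delta$, and *near* otherwise.

For far $x$, put $M_{xy}=R_x^2$ for all $y\in B$. This is allowed because
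$$R_x\ge d(x,y)\ge R_x-\Delta\ge R_x/\alpha .$$
Each far row of $(M/U)|_{A\times B}$ is constant, with value in $[0,1]$. Together these rows have $\gamma_2$ norm at most 1.

For near $x$, put $M_{xy}=M^0_{xy}$. All distances from near points to $B$ are below $\theta\Delta$, so on these entries the integral can be stopped at $\theta\Delta$. The near rows of $M|_{A\times B}$ therefore have norm at most $\alpha^2\theta^2\Delta^2(1+\Gamma)$. Dividing row $x$ by $\rho_x\ge\Delta^2$ leaves norm at most $\alpha^2\theta^2(1+\Gamma)$. If $\Delta=0$, there are no near rows.

Lemma 12 now gives
$$\gamma_2(M/U)\le2\log n\,\big(1+\alpha^2\theta^2(1+\Gamma)\big).$$
The rows of $M/U$ indexed by $X_i$ satisfy (1), and $\Gamma\ge1$ by (G1). The claim follows. ∎

**Proof of Lemma 8.** Fix $r>0$. A *carving* is the outcome of the following procedure, started with $Y=X$. In round $i$, choose $z\in Y$ and $j\in\{0,\dots,t-1\}$. Write $B_j=\{y\in Y:d(z,y)\le jr\}$. Put $C_i=B_j$ and $H_i=B_{j+1}$, and remove $C_i$ from $Y$. Continue until $Y$ is empty.

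To a carving associate the symmetric matrix
$$K=\sum_i\Big(\mathbf 1_{C_i}\mathbf 1_{H_i}^T+\mathbf 1_{H_i\setminus C_i}\mathbf 1_{C_i}^T\Big).\tag{2}$$
For a pair $x,y$, only the first round $i$ that removes one of them can contribute. Its contribution is 1 if both points lie in $H_i$, and 0 otherwise. If $d(x,y)\le r$, then both lie in $H_i$. If both lie in $H_i$, then $d(x,y)\le jr+(j+1)r\le(2t-1)r$. So $K$ is a $(2t-1)$-threshold matrix, and so is any average of such matrices.

Let $\ell(y)$ be the number of rounds with $y\in H_i$, and put $\lambda=(2n)^{1/t}$. We claim that some distribution on carvings has $\mathbb E\,\ell(y)\le2\lambda$ for every $y$. There are finitely many carvings. By the minimax theorem, it suffices to find, for each probability measure $\nu$ on $X$, one carving with $\sum_y\nu(y)\ell(y)\le2\lambda$.

Put $\omega(y)=\nu(y)/2+1/(2n)$. In each round some $j\le t-1$ satisfies $\omega(B_{j+1})\le\lambda\,\omega(B_j)$, since otherwise $\omega(B_t)>\lambda^t/(2n)=1$. Choosing such a $j$ in every round gives
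$$\sum_y\nu(y)\ell(y)\le2\sum_i\omega(H_i)\le2\lambda\sum_i\omega(C_i)=2\lambda .$$
This proves the claim.

Average (2) over this distribution. The average of the first sum factors through the vectors $a_x=(\mathbf 1[x\in C_i])_i$ and $b_y=(\mathbf 1[y\in H_i])_i$, regarded as square-integrable functions of the carving. Their squared norms are $1$ and $\mathbb E\,\ell(y)\le2\lambda$. The second sum is treated in the same way. Hence
$$\gamma_2(\mathbb EK)\le2\sqrt{2\lambda}\le4n^{1/(2t)} .\qquad∎$$

**Proof of Theorem 6(i).** For $t=1$, use the exact representation of Lemma 10(a). For $t\ge2$, take $\alpha=2t-1$, so that $\theta\le3/2$. Proposition 7 and Lemma 8 give $\gamma^*=O(t^2n^{1/(2t)}\log n)$. Now apply Theorem 3 with $\Lambda=O(\log^2n)$. ∎

**Proof of Corollary 9.** We use the tree cover theorems of [4] for doubling metrics and [8] for minor-free metrics. For every $\delta\in(0,1)$ they give $\tau=\tau(h,\delta)$ weighted trees containing $X$ with two properties. Each tree metric $d_T$ dominates $d$, and each pair has $d_T\le(1+\delta)d$ in at least one tree.

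We first build a threshold matrix for one tree out of equality tests, as is done in distance sketching (compare [11]). Regard the tree as continuous, root it, and attach an infinite ray above the root. Fix $r$ and put $\sigma=\delta r$. Call a point *marked* if its depth is an integer multiple of $\sigma$. Let $x^0,x^1,\dots$ be the marked ancestors of $x$, deepest first, where $x$ counts as its own ancestor.

The deepest marked common ancestor of $x$ and $y$ equals $x^a=y^b$ for a unique pair $(a,b)$. This pair satisfies
$$|(a+b)\sigma-d_T(x,y)|\le2\sigma .$$
The indicator of a given pair $(a,b)$ is $\mathbf 1[x^a=y^b]-\mathbf 1[x^{a-1}=y^{b-1}]$, with the second term omitted if $ab=0$. By (G2), its norm is at most 2. Summing over the pairs with $(a+b)\sigma\le r+2\sigma$ gives a $\{0,1\}$-valued $(1+4\delta)$-threshold matrix for $d_T$, of norm $O(\delta^{-2})$.

Let $K_1,\dots,K_\tau$ be these matrices for the $\tau$ trees at radius $(1+\delta)r$. Put
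$$K=J-(J-K_1)\odot\cdots\odot(J-K_\tau).$$
This is an $\alpha$-threshold matrix for $d$ at radius $r$, with $\alpha=(1+\delta)(1+4\delta)$. By (G3), its norm is bounded in terms of $h$ and $\delta$ alone.

Choose $\delta$ so that $(1+\delta)\alpha\le1+\varepsilon$. Apply Proposition 7, and then Theorem 3 with accuracy $\delta$. ∎

## Appendix D: Proof of the Lower Bound

We prove Theorem 6(ii). Put $T=2t+1$ and $m=(n/2)^{1/t}\ge n^{1/t}/2$. If $m<2t+4$, then $n^{1/t}\le12t$, and the claim is trivial for $c\le1/12$. Otherwise, Bertrand's postulate gives a prime $s$ with $m/2<s\le m$. Then $s>t+2$ and $s\ge n^{1/t}/4$.

**The metric.** Let $\chi$ be the quadratic character of $\mathbb F_s$, with $\chi(0)=0$. Let $g(a)=(a,a^2,\dots,a^t)$. Take two copies $L,R$ of $\mathbb F_s^t$, each of size $N=s^t\le n/2$.

Join $x\in L$ to $y\in R$ when $y-x=g(a)$ for some $a$ with $\chi(a)=1$. Add $n-2N$ isolated vertices. Let $d$ be the minimum of the graph distance and $T$.

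**Lemma 13.** If $x\in L$, $y\in R$ and $y-x=g(b)$ with $\chi(b)=-1$, then $d(x,y)=T$.

*Proof.* The graph is bipartite, so a path from $x$ to $y$ of length less than $T$ has length $2j-1$ for some $j\le t$. Such a path gives quadratic residues $a_1,\dots,a_j$ and $a_1',\dots,a'_{j-1}$ with
$$g(a_1)+\dots+g(a_j)=g(b)+g(a_1')+\dots+g(a'_{j-1}).$$
The multisets $\{a_1,\dots,a_j\}$ and $\{b,a_1',\dots,a'_{j-1}\}$ therefore have the same first $j$ power sums. Since $j<s$, Newton's identities show that they have the same elementary symmetric functions. So the multisets are equal. This makes $b$ a residue, a contradiction. ∎

**The test matrix.** Define $W\in\mathbb R^{L\times R}$ by $W_{xy}=\chi(a)$ if $y-x=g(a)$, and $W_{xy}=0$ otherwise. This matrix is a convolution on $\mathbb F_s^t$. Its singular values are therefore
$$\Big|\sum_{a\in\mathbb F_s}\chi(a)\,e^{2\pi i\,(\xi_1a+\dots+\xi_ta^t)/s}\Big|,\qquad\xi\in\mathbb F_s^t .$$
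For $\xi=0$ the sum vanishes. For $\xi\ne0$ we use Weil's bound for mixed character sums [28]: if $f\in\mathbb F_s[a]$ and $1\le\deg f<s$, then
$$\Big|\sum_a\chi(a)e^{2\pi if(a)/s}\Big|\le(\deg f)\sqrt s .$$
Hence $\|W\|_{\mathrm{op}}\le t\sqrt s$.

**Bounding the index.** Let $\hat D$ come from a representation of index $\mu$ and distortion $\alpha\le(1-\varepsilon)T$. Let $E=\hat D|_{L\times R}$.

Each row of $W$ has $(s-1)/2$ entries equal to $+1$. These positions are edges, where $E_{xy}\le\alpha^2$. Each row also has $(s-1)/2$ entries equal to $-1$, where $E_{xy}\ge T^2$ by Lemma 13. Therefore
$$-\langle W,E\rangle\ \ge\ N\,\frac{s-1}2\,(T^2-\alpha^2)\ \ge\ \frac{\varepsilon NsT^2}{3}.\tag{3}$$

On the other hand, (G4) with constant unit vectors gives $\|E\|_*\le N\gamma_2(E)\le N\gamma_2(\hat D)$. Since $\|\hat D\|_{\max}\le\alpha^2T^2$, Lemmas 10(b) and 11 give $\gamma_2(\hat D)\le4\sqrt{\mu+1}\,\alpha^2T^2$. Thus
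$$|\langle W,E\rangle|\ \le\ \|W\|_{\mathrm{op}}\|E\|_*\ \le\ 4t\sqrt s\,N\sqrt{\mu+1}\,\alpha^2T^2.\tag{4}$$

Comparing (3) with (4), and using $\alpha\le3t$, we obtain
$$\sqrt{\mu+1}\ \ge\ \frac{\varepsilon\sqrt s}{12\,t\,\alpha^2}\ \ge\ \frac{\varepsilon\sqrt s}{108\,t^3}.$$
Since $s\ge n^{1/t}/4$, this proves Theorem 6(ii) with $c=216^{-2}$. ∎
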